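# Small Is Not Negligible: The Cost of Approximate Sparsity in the Möbius Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang et al. recover $K$ random interactions of degree at most $t$ among $n$ inputs from $O(Kt\log n)$ samples. Their algorithm tolerates independent noise in its aliased bins, which stands in for small non-zero coefficients. We determine the cost of recovery when those coefficients are actually present. Let $t=\Theta(n^\alpha)$ and $K\le\mathrm{poly}(n)$. If the small coefficients have total energy $(t/n)^{\beta t}$ with $0<\beta<1$, the sample complexity is $2^{(1-\beta+o(1))t}$. At a fixed signal-to-noise ratio, $2^{(1-o(1))t}$ samples are needed to find even one interaction. The lower bound allows adaptive, exact samples, and the matching algorithm is non-adaptive. If the small coefficients are independent Gaussians whose variances may depend on the support, the complexity at a fixed signal-to-noise ratio is $2^{\Theta(\sqrt{t\log K})}$ for $K=n^{\Theta(1)}$.

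## 1 Introduction

A model can be explained by listing the groups of inputs that interact most strongly. Such a list is useful when it is short, but a trained model also has a great many weak interactions. Can we find the strong ones without paying for the weak ones?

In the Fourier basis we can, as long as the small coefficients have bounded total energy [4]. For the Möbius basis, the Sparse Möbius Transform (SMT) of Kang, Erginbas, Butler, Pedarsani and Ramchandran [1] hashes the coefficients into bins. It models the small ones as independent Gaussian noise added to each bin, and its authors leave a fuller treatment to future work.

An example shows the difficulty. Let $\theta(\mathbf m)=|\mathbf m|/n$ be the fraction of active inputs. Its $n$ coefficients have total energy $1/n$, yet its typical value is $1/2$. Multiplying a monomial by $\theta^r$ therefore shrinks its coefficients much faster than its values. We show that this effect determines the exponent of the sample complexity.

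**Defining the Möbius Transform.** The transform of $f:\{0,1\}^n\to\mathbb R$ is the unique $F$ with
$$f(\mathbf m)=\sum_{\mathbf k}F(\mathbf k)\chi_{\mathbf k}(\mathbf m),\qquad \chi_{\mathbf k}(\mathbf m)=\mathbb 1\{\mathbf k\le\mathbf m\}.$$
A *sample* is one exact value of $f$.

### 1.1 Related Works and Applications

**Möbius Transform.** Wendler et al. [2] and Erginbas et al. [3] give adaptive algorithms for exactly sparse functions whose coefficients do not cancel. The latter use $O(Kt\log(n/t))$ samples and prove the counting lower bound $\Omega(Kt\log(n/t)/\log K)$. We know of no earlier superpolynomial lower bound for random supports with a tail of small energy.

**Approximate Inclusion–Exclusion.** Estimating a union from intersection sizes [5, 6] amounts to estimating one Möbius coefficient. The closest recent work is [7], which answers Linial and Nisan's question about adaptively chosen intersections in the negative. Its upper bound samples the terms of a polynomial approximating OR.

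There the coefficients are non-negative, and with $t$ sets, relative error $\varepsilon$ costs at most $2^{O(\sqrt{t\log(1/\varepsilon)})}$ queries. Our Theorem 5.3(b) is a relative of these results for independent Gaussian coefficients. It uses a folklore random restriction (see [8]), polynomial techniques from [9, 10, 11], and the prefix search of [12]. Our main result, Theorem 5.1, has an exponent linear in $t$ and needs a different argument.

**Sparse Measures.** A non-zero signed measure on $N$ points of the cube has a non-zero moment of order at most $\log_2N$; see [13] for the argument. Robust versions underlie population recovery [14, 15], and Lemmas 4.2 and 4.3 belong to that family. Our main algorithm is a weighted form of color coding [16].

### 1.2 Main Contributions

- We find the exact exponent for general tails at high signal-to-noise ratio (SNR). To leading order, each factor of $n/t$ in SNR saves a factor of $2$ in samples.
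- The hard tail is Gaussian, symmetric in the inputs, and independent of the large coefficients. A second example shows that bounded functions still need $2^{0.39t}$ samples.
- For independent Gaussian tails, we find the exponent up to a constant factor, as a function of the largest variance.

**Notation.** We identify binary vectors with sets. We write $\mathrm{dist}$ for Hamming distance, $\|\cdot\|$ for the Euclidean norm, and $\langle c,g\rangle=\sum_{\mathbf m}c(\mathbf m)g(\mathbf m)$. Throughout, $n$ is large, and "w.h.p." means with probability $1-o(1)$.

## 2 Understanding Assumptions: Head and Tail

Fix $\alpha\in(0,1)$, and let $t=\Theta(n^\alpha)$ and $K\le\mathrm{poly}(n)$. This contains the regime of the robust guarantee [1, Theorem 5.2].

**Assumption 2.1** (Random Head). $F=\sum_{i=1}^K\sigma_i\delta_{\mathbf k_i}+T$, where the $\sigma_i$ are fixed signs and the $\mathbf k_i$ are independent and uniform on $\{|\mathbf k|\le t\}$. The *tail* $T$ is supported on the same set.

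**Assumption 2.2** (General Tail). $\mathbb E\|T\|^2\le B$, and $\|T\|_\infty\le1/4$ w.h.p.

**Assumption 2.3** (Independent Tail). Given the head and a possibly random profile $\tau$, the $T(\mathbf k)$ are independent $\mathcal N(0,\tau_{\mathbf k}^2)$. The profile satisfies $\sum\tau_{\mathbf k}^2\le B$ and $\max\tau_{\mathbf k}\le n^{-d}$.

An algorithm *recovers* the head if it outputs $\{\mathbf k_1,\dots,\mathbf k_K\}$ w.h.p. for every admissible tail. The SNR is $K/B$. Noise of constant variance in each of $\Theta(K)$ bins, as in [1], corresponds to $B=\Theta(K)$.

Call $\mathbf k$ *typical* if $|\mathbf k|\ge0.999t$. Consecutive layers grow by a factor $\Omega(n/t)$, so each $\mathbf k_i$ is typical with probability at least $1-2^{-t}$.

**Assumption Limitations.** We measure the tail through its coefficients. Our lower bounds do not contradict [1, Theorem 5.2], which postulates the noise in the bins. They limit how far it extends to approximately sparse functions.

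## 3 Algorithm Overview

All proofs are in Appendix A.

### 3.1 Subsampling and Aliasing

The aliasing of [1] reduces recovery to the case of a single large coefficient.

**Lemma 3.1.** For every constant $C$, the indices can be partitioned into $\mathrm{poly}(n)$ bins, each containing $\mathbf k_1$ with probability at most $n^{-C}$, with the following property. Let $f_{\mathbf j}$ be the function whose transform is $F$ restricted to bin $\mathbf j$. For any $\mathbf m$, all values $f_{\mathbf j}(\mathbf m)$ can be computed from $\mathrm{poly}(n)$ non-adaptive samples.

For large $C$, the $\mathbf k_i$ lie in distinct bins w.h.p.

### 3.2 Weighted Colorings

Fix $1\le r\le t$ and put $q=t-r+1$. Color the inputs independently, using each of the colors $1,\dots,q$ with probability $1/(2t)$ and color $0$ otherwise. For $A\subseteq[q]$, let $\mathbf m_A$ be the set of inputs with color in $A\cup\{0\}$. Each input lies in $\mathbf m_A$ with probability $\theta_A=1-(q-|A|)/(2t)$. From $2^q$ samples we form
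$$U=\sum_A(-1)^{|A|}\theta_A^{-r}f(\mathbf m_A)=\sum_{\mathbf k}F(\mathbf k)\varphi(\mathbf k),\qquad \varphi(\mathbf k)=\sum_A(-1)^{|A|}\theta_A^{-r}\chi_{\mathbf k}(\mathbf m_A).$$
The weights $\theta_A^{-r}$ prevent distant tail coefficients from adding coherently.

**Lemma 3.2.**

1. If $\mathbf k$ receives $a$ distinct non-zero colors, then $e^{-2t}\le(-1)^a\varphi(\mathbf k)\le2^{t+1}$.
2. If $|\mathbf k|\le t$ and $|\mathbf k\setminus\mathbf k'|\ge r$, then $\mathbb E[\varphi(\mathbf k)\varphi(\mathbf k')]=0$.

### 3.3 Peak Functions

Independent coefficients do not add coherently, so for them an approximate filter suffices.

**Lemma 3.3.** Let $0\le\rho\le t$, $0<\varepsilon<1$ and $\ell=\lceil\ln(2/\varepsilon)\rceil\le t$. There is a function $p(x)=\sum_{i=0}^Da_ie^{-ix/t}$ with $D=O(\ell\sqrt{t/(\rho+\ell)})$ and $\sum|a_i|\le2^{O(D)}$ such that
$$p(0)=1,\qquad |p(x)|\le e^{-x/t}\ \text{ for }x\ge0,\qquad |p(x)|\le\varepsilon\ \text{ for integers }x>\rho.$$

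## 4 Limits on Detection and Identification

We first dispose of adaptivity. For a centered Gaussian function $g$, a fixed function $\mu$ and a set $Q$ of sample points, let
$$I_\mu(Q)=\sup\{\langle c,\mu\rangle^2:\ \operatorname{supp}c\subseteq Q,\ \operatorname{Var}\langle c,g\rangle\le1\}.$$

**Lemma 4.1.** Let $Q$ be the random set that a deterministic adaptive algorithm samples on input $g$. For every $\kappa>0$, its transcripts on $g$ and on $g+\mu$ have total variation distance at most $\Pr(I_\mu(Q)>\kappa)+\sqrt\kappa$.

We must therefore show that every short combination of samples that sees the head also sees the tail. The key is an uncertainty principle.

**Lemma 4.2.** If $c:\{0,1\}^s\to\mathbb R$ has at most $N$ non-zero values, then
$$W(c):=\sum_{\mathbf y,\mathbf y'}c(\mathbf y)c(\mathbf y')2^{-\mathrm{dist}(\mathbf y,\mathbf y')}\ge\|c\|^2/N.$$

Let $X_1,X_2,\dots$ be independent and uniform on $[n]$, and put $\pi_i(\mathbf m)=m_{X_1}\cdots m_{X_i}$. View $c:\{0,1\}^n\to\mathbb R$ as a signed measure, and let $c^{(s)}$ be its image under $\mathbf m\mapsto(m_{X_1},\dots,m_{X_s})$. Define
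$$E_s(c)=\mathbb E\|c^{(s)}\|^2,\qquad Y_j(c)=\sum_{i=0}^j\mathbb E\langle c,\pi_i\rangle^2.$$
For sparse $c$, the low moments control marginals of every order. Below, $\eta\in(0,1)$ is fixed and $C_\eta$ denotes a constant depending only on $\eta$.

**Lemma 4.3.** If $|\operatorname{supp}c|\le2^{(1-\eta)j}$, then $E_s(c)\le(C_\eta s/j)^{2j}\,Y_j(c)$ for all $s\ge j\ge1$.

This bound is polynomial in $s$, which lets us divide by $\theta^r$. Call $\mathbf m$ *light* if $\theta(\mathbf m)\le1/12$, and *heavy* otherwise.

**Lemma 4.4.** Let $r\ge1$, $j=t-r\ge\eta t$ and $|Q|\le2^{(1-\eta)j}$. Let $\mathcal G$ be the event that $\pi_t$ vanishes at every light point of $Q$. For every $c$ supported on $Q$,
$$\mathbb E\big[\mathbb 1_{\mathcal G}\langle c,\pi_t\rangle^2\big]\le C_\eta^t\,Y_j(\theta^rc).$$

## 5 Results

All lower bounds apply to randomized adaptive algorithms with unlimited computation. All upper bounds are non-adaptive. Put $V_r=\sum_{i<r}\binom ni$.

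**Theorem 5.1** (Recovery with a General Tail). Consider Assumptions 2.1 and 2.2.

- **(a)** Fix $\beta\in[0,1)$ and $\varepsilon>0$, and let $B\ge(t/n)^{(\beta+o(1))t}$. There is an admissible centered Gaussian tail, independent of the head and with permutation-invariant law, for which the following holds. Any algorithm that takes at most $2^{(1-\beta-\varepsilon)t}$ samples and outputs one index finds a member of $\{\mathbf k_1,\dots,\mathbf k_K\}$ with probability $2^{-\Omega(t)}$.
- **(b)** If $1\le r\le t$ and $BV_r\le500^{-t}$, the head can be recovered with $2^{t-r}\mathrm{poly}(n)$ samples and arithmetic operations.
- **(c)** If $B\le\mathrm{poly}(n)$, the head can be recovered with $2^{O(t)}$ samples.

Since $V_1=1$ and $V_r\le e^t(n/t)^r$, the theorem gives the following complexities.

| Tail energy $B$ | Sample complexity |
|---|---|
| $(t/n)^{\beta t}$, $0<\beta<1$ | $2^{(1-\beta+o(1))t}$ |
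| $500^{-t}$ | $2^{(1+o(1))t}$ |
| $\Theta(K)$ (fixed SNR) | between $2^{(1-o(1))t}$ and $2^{O(t)}$ |

The tail in (a) has tiny coefficients but exponentially large values. Excluding large values does not remove the exponential cost.

**Theorem 5.2** (Bounded Functions). Under Assumption 2.1, there is a tail, depending on the head, with $\mathbb E\|T\|^2\le2^{-\Omega(t)}$ and $\|f\|_\infty\le1$ w.h.p. On it, any algorithm taking at most $2^{0.39t}$ samples sees only zeros w.h.p.

**Theorem 5.3** (Recovery with an Independent Tail). Consider Assumptions 2.1 and 2.3, with $B=n^{\Theta(1)}$ and an integer $3\le d\le t^{0.9}$.

- **(a)** If the profile $\tau$ is independent of the head, $\mathrm{poly}(n)$ samples suffice.
- **(b)** In general, the sample complexity is $n^{\Theta(\sqrt{t/(d+\log n)})}$. The algorithm's running time is $n^{O(d)}$ times its sample bound.

For constant $d$, fixed SNR and $K=n^{\Theta(1)}$, part (b) reads $2^{\Theta(\sqrt{t\log K})}$.

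## 6 Conclusion

Treating small coefficients as noise leads to a polynomial algorithm when they are Gaussian and independent both of each other and of the head. Dropping either kind of independence makes recovery superpolynomial.

**Limitations.** At fixed SNR we determine the exponent only up to a constant factor. The decoder in Theorem 5.1(c) searches all indices. Our bounds concern locating the large coefficients, which differs from approximating $f$ in mean square.

**Future Work.** The exact exponents at fixed SNR and for bounded functions remain open.

## A Missing Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Take $b$ disjoint blocks of $\lfloor n/t\rfloor$ inputs, and bin each index by the set of blocks it meets. By [1, Lemma 4.1] with delay $\overline{\mathbf m}$, all $f_{\mathbf j}(\mathbf m)$ follow from $2^b$ samples.

Under the i.i.d. $\mathrm{Bern}(t/n)$ law, blocks are met independently, each with probability in $[1/4,3/4]$. That law gives every $\mathbf k$ with $|\mathbf k|\le t$ mass at least $1/((n+1)\binom nt)$. So under Assumption 2.1 each bin has probability at most $(n+1)(3/4)^b$, and $b=O(\log n)$ suffices. ∎

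**Proof of Lemma 3.2.** The upper bound in part 1 follows from $\theta_A\ge1/2$. For the lower bound, put $l=q-a$ and $\psi(y)=(1-(q-y)/(2t))^{-r}$. By the mean value theorem for finite differences, some $y\in[a,q]$ satisfies
$$(-1)^a\varphi(\mathbf k)=\sum_{i=0}^l(-1)^i\binom li\psi(a+i)=(-1)^l\psi^{(l)}(y)\ge\frac{l!}{(2t)^l}\ge e^{-2t}.$$

For part 2, choose $S\subseteq\mathbf k\setminus\mathbf k'$ with $|S|=r$, and average over the colors of $S$. This leaves $\varphi(\mathbf k')$ unchanged and turns $\varphi(\mathbf k)$ into $\sum_A(-1)^{|A|}\chi_{\mathbf k\setminus S}(\mathbf m_A)$. Since $|\mathbf k\setminus S|<q$, some color in $[q]$ is absent from $\mathbf k\setminus S$. Toggling that color in $A$ cancels the terms in pairs. ∎

**Proof of Lemma 3.3.** Put $u=e^{-x/t}$ and $\rho'=\max(\rho,\ell)$, and let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$. We take $p$ to be $u$ times factors that equal $1$ at $u=1$ and are bounded by $1$ on $[0,1]$.

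The first factor is $\mathrm{Ch}_{D_0}(2e^{\rho'/t}u-1)/\mathrm{Ch}_{D_0}(2e^{\rho'/t}-1)$, with $D_0=\lceil\ell\sqrt{t/\rho'}\rceil$. Since $\mathrm{Ch}_D(1+2\delta)\ge\frac12e^{D\sqrt\delta}$ for $0\le\delta\le1$, its modulus is at most $\varepsilon$ for $x\ge\rho'$.

If $\rho<\ell$, then for each $i\in[\ell]$ we also include $\mathrm{Ch}_{D_i}(1-\lambda_i(1-u))$, where
$$D_i=\lceil2\sqrt{t/i}\rceil,\qquad\lambda_i=\frac{1-\cos(\pi/2D_i)}{1-e^{-i/t}}\le2.$$
This factor vanishes at $x=i$, and $\sum_{i\ge1}D_i=O(\sqrt{t\ell})$.

The product is bounded by $1$ on $[0,1]$, so its coefficients in the basis $\mathrm{Ch}_i(2u-1)$ have modulus at most $2$. Each basis polynomial has absolute coefficient sum $\mathrm{Ch}_i(3)\le6^i$. This bounds $\sum|a_i|$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Halt the algorithm just before any sample that would raise $I_\mu$ above $\kappa$. Condition on its first $i-1$ answers, which determine the points $\mathbf m_1,\dots,\mathbf m_i$. For these fixed points, let $\langle c_i,g\rangle$ be the residual of $g(\mathbf m_i)$ after linear regression on the earlier values, and let $v_i$ be its variance.

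On both inputs the next answer is Gaussian with variance $v_i$, and the two means differ by $\langle c_i,\mu\rangle$. If $v_i=0$, this difference is zero because $I_\mu$ is finite. The residuals are orthogonal, so along every path $\sum_{v_i>0}\langle c_i,\mu\rangle^2/v_i\le\kappa$.

By the chain rule, the halted transcripts have relative entropy at most $\kappa/2$. By Pinsker's inequality, their distance is at most $\sqrt\kappa$. Hence every event $\mathcal E$ of the full transcript satisfies
$$\Pr\nolimits_g(\mathcal E)\le\Pr\nolimits_{g+\mu}(\mathcal E)+\sqrt\kappa+\Pr\nolimits_g(\text{halt}).\qquad∎$$

**Proof of Lemma 4.2.** We induct on $s$, and the case $s=0$ is trivial. Split $c$ into $c_0,c_1$ by its last coordinate. Then
$$2W(c)=W(c_0+c_1)+W(c_0)+W(c_1).$$
If either part is zero, the induction hypothesis finishes the proof. Otherwise let the parts have norms $a,b$ and support sizes $N_0,N_1$. We may take $N=N_0+N_1$. Since $\|c_0+c_1\|\ge|a-b|$,
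$$2N\,W(c)\ge(a-b)^2+\frac N{N_0}a^2+\frac N{N_1}b^2=2(a^2+b^2)+\frac{(N_1a-N_0b)^2}{N_0N_1}\ge2\|c\|^2.\qquad∎$$

**Proof of Lemma 4.3.** Write $L=(1-\eta)j$, $E_s=E_s(c)$ and $Y=Y_j(c)$. For $s\le j$, inclusion–exclusion writes each of the $2^s$ entries of $c^{(s)}$ as a signed sum of at most $2^s$ moments of order at most $s$. Thus $E_s\le8^jY$ for $s\le j$.

Let $\Phi(\lambda)=\sum_se^{-\lambda}\frac{\lambda^s}{s!}E_s$. Deleting each coordinate of $c^{(s)}$ with probability $1/2$ leaves a marginal whose expected squared norm is $W(c^{(s)})$. Lemma 4.2 and Poisson thinning therefore give
$$\Phi(2\lambda)\le2^L\Phi(\lambda).$$

Put $\lambda_0=100^{-1/\eta}j$ and $\Phi^*=\max_{\lambda\le\lambda_0}\Phi(\lambda)$. A Poisson variable of mean $s$ equals $s$ with probability at least $1/(e\sqrt s)$. So for $s\ge j$,
$$E_s\le e\sqrt s\,\Phi(s)\le e\sqrt s\,(2s/\lambda_0)^L\Phi^*.\tag{1}$$

Now substitute (1) into the definition of $\Phi(\lambda)$ for $\lambda\le\lambda_0$. Using $\lambda^s/s!\le(e\lambda_0/s)^s$ and $s-L\ge\eta s$, we get
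$$\Phi^*\le8^jY+\Phi^*\sum_{s>j}e\sqrt s\,(2e/100)^s\le8^jY+\Phi^*/2.$$
Hence $\Phi^*\le2\cdot8^jY$. The claim follows from (1) and $\sqrt s\le(2s/j)^j$. ∎

**Proof of Lemma 4.4.** Put $\tilde c=\theta^rc$, $Y=Y_j(\tilde c)$ and $N=|Q|\le2^t$. For $i\ge0$, let $s=t+i$ and
$$Z_i=\sum_{\mathbf m}\tilde c(\mathbf m)\pi_t(\mathbf m)\prod_{l=t+1}^s(1-m_{X_l}).$$
Since $\pi_t(\mathbf 0)=0$, we may expand $\theta^{-r}$ in powers of $1-\theta$. This gives
$$\langle c,\pi_t\rangle=\sum_{i\ge0}\binom{r+i-1}i\,\mathbb E[Z_i\mid X_1,\dots,X_t].\tag{2}$$

Let $\mathcal A$ be the event that some heavy point of $Q$ is zero on all of $X_{t+1},\dots,X_s$. If $\mathcal G$ holds and $Z_i\ne0$, then $\mathcal A$ holds.

Let $\mathcal D$ be the event that every heavy point of $Q$ has at least $8s$ ones along $X_1,\dots,X_{200s}$. By a Chernoff bound, the last $199s$ positions alone ensure this with probability at least $1-Ne^{-2s}\ge1/2$. Those positions are independent of $\mathcal A$ and $Z_i$.

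Next, $Z_i$ is a sum of at most $N$ non-zero entries of $\tilde c^{(200s)}$. By Cauchy–Schwarz,
$$\mathbb E[\mathbb 1_{\mathcal G}Z_i^2]\le2\,\mathbb E[\mathbb 1_{\mathcal A}\mathbb 1_{\mathcal D}Z_i^2]\le2N\,\mathbb E\big[\mathbb 1_{\mathcal A}\mathbb 1_{\mathcal D}\|\tilde c^{(200s)}\|^2\big].$$
Both $\mathcal D$ and this norm depend only on the multiset of the $200s$ coordinates. Given a multiset satisfying $\mathcal D$, the order is uniformly random, so $\mathcal A$ has probability at most $N(24/25)^i$. By Lemma 4.3,
$$\mathbb E[\mathbb 1_{\mathcal G}Z_i^2]\le2N^2e^{-i/25}E_{200s}(\tilde c)\le e^{-i/25}(C_\eta s/t)^{2t}Y.$$

Apply the inequalities of Minkowski and Jensen to (2), using $\binom{r+i-1}i\le(es/t)^t$:
$$\mathbb E\big[\mathbb 1_{\mathcal G}\langle c,\pi_t\rangle^2\big]^{1/2}\le(eC_\eta)^t\sqrt Y\sum_{i\ge0}(1+i/t)^{2t}e^{-i/50}.$$
Since $1+i/t\le200e^{i/(200t)}$, the sum is $O(200^{2t})$. ∎

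### A.3 Proof of Theorem 5.1

**(a)** Choose $\eta>0$ small, and put $r=\lceil(\beta+\eta)t\rceil$ and $j=t-r$, so that $j\ge\eta t$ and $(1-\eta)j\ge(1-\beta-\varepsilon)t$. Let $\Lambda=(24C_\eta)^t$, with $C_\eta$ from Lemma 4.4. For independent standard Gaussians $\xi_x$, let $T$ be the transform of
$$g(\mathbf m)=\sqrt\Lambda\;\theta(\mathbf m)^r\sum_{i=0}^jn^{-i/2}\sum_{x\in[n]^i}\xi_x\,m_{x_1}\cdots m_{x_i}.$$
Then $g$ has degree at most $t$, and $\operatorname{Var}\langle c,g\rangle=\Lambda Y_j(\theta^rc)$.

*The tail is small.* For $|\mathbf u|\le j$, the transform of $\theta^r\chi_{\mathbf u}$ is the probability law of $\mathbf u\cup\{X_1,\dots,X_r\}$. Its atoms have mass at most $(t/n)^r$, so its squared norm is at most $(t/n)^r$ too. Hence $\mathbb E\|T\|^2\le(t+1)\Lambda(t/n)^r$. Because $n/t\to\infty$, this is at most $B$ and tends to zero.

*The head is hidden.* Fix a set $Q$ within the sample budget. Call $\mathbf k$ *good* if it is typical and lies below no light point of $Q$. A typical $\mathbf k$ of degree $s$ satisfies
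$$\Pr(\{X_1,\dots,X_t\}=\mathbf k)\ge\frac{s!\,s^{t-s}}{n^t}\ge3^{-t}(t/n)^t\ge3^{-t}\Pr(\mathbf k_1=\mathbf k).$$
So $\mathbf k_1$ fails to be good with probability at most $2^{-t}+2^t3^t12^{-t}=2^{1-t}$. By Lemma 4.4, every $c$ supported on $Q$ also satisfies
$$\mathbb E\big[\mathbb 1_{\rm good}\langle c,\chi_{\mathbf k_1}\rangle^2\big]\le8^{-t}\operatorname{Var}\langle c,g\rangle.$$
In particular, any $c$ of variance zero annihilates every good $\chi_{\mathbf k}$. Sum the inequality over a basis that is orthonormal for the variance form, modulo its kernel. The basis has at most $2^t$ elements, so
$$\mathbb E[\mathbb 1_{\rm good}\,I_{\chi_{\mathbf k_1}}(Q)]\le4^{-t}.$$

Now fix the algorithm's randomness and $\mathbf k_2,\dots,\mathbf k_K$, and run it on $f-\sigma_1\chi_{\mathbf k_1}$. Its sample set and output are then independent of $\mathbf k_1$. Lemma 4.1 with $\kappa=2^{-t}$ and Markov's inequality show that on $f$ it outputs $\mathbf k_1$ with probability $O(2^{-t/2})$. The same holds for every $\mathbf k_i$, and a union bound finishes the proof.

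**(b)** Apply Lemma 3.1 and treat each bin separately. By Lemma 3.2, the symmetric matrix $\mathbb E[\varphi(\mathbf k)\varphi(\mathbf k')]$ has at most $2^tV_r$ non-zero entries per row, each of modulus at most $4^{t+1}$. So the tail's contribution to $U$ has second moment at most $4\cdot8^tV_rB\le4(8/500)^t$.

Draw $n$ colorings. For each coloring and each input $i$, compute $U$ twice, with the color of $i$ reset to $0$ and to $1$. Resetting multiplies the second-moment bound by at most $2t$. Since $8e^4<500$, w.h.p. all tail contributions in all bins have modulus less than $e^{-2t}/2$.

A bin therefore contains a head index $\mathbf k$ exactly when $|U|>e^{-2t}/2$. In such a bin, the two values for $i$ have opposite signs exactly when $i\in\mathbf k$ and color $1$ is absent from $\mathbf k\setminus\{i\}$. That color is absent with probability at least $1/2$. So w.h.p. $\mathbf k$ is the set of inputs that show a sign change for some coloring. The cost is $2^q\mathrm{poly}(n)$.

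**(c)** Take $r=1$, so that the $\varphi(\mathbf k)$ are pairwise orthogonal. Then $U\varphi(\mathbf k)/\mathbb E[\varphi(\mathbf k)^2]$ has mean $F(\mathbf k)$ and second moment at most $2^{O(t)}\|F\|^2$. By Markov's inequality, $\|F\|^2\le\mathrm{poly}(n)$ w.h.p. A median of $O(n)$ means, each over $2^{O(t)}$ colorings, then estimates every $F(\mathbf k)$ to within $1/8$. Keep the indices whose estimate has modulus above $1/2$. ∎

### A.4 Proof of Theorem 5.2

Fix a typical $\mathbf k$ of degree $s$, and index its subsets $\mathbf k\setminus x$ by $x\in\{0,1\}^s$. A transform $R$ supported on these subsets defines a function whose value at $\mathbf m$ is $h(Z)=\sum_{x\supseteq Z}R(x)$, where $Z=\mathbf k\setminus\mathbf m$. Expanding the square gives
$$\sum_Z2^{|Z|}h(Z)^2=R^{\mathsf T}\begin{pmatrix}1&1\\1&3\end{pmatrix}^{\otimes s}R.$$
The $2\times2$ matrix has eigenvalues $2\pm\sqrt2$. Its top unit eigenvector has squared first coordinate $(2-\sqrt2)/4<0.147$.

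Let $R$ be the projection of $\delta_{x=0}=\delta_{\mathbf k}$ onto the tensor eigenvectors with at most $0.148s$ top factors. By Hoeffding's inequality, $\|R-\delta_{\mathbf k}\|^2\le2^{-\Omega(s)}$. Moreover,
$$\sum_Z2^{|Z|}h(Z)^2\le(2-\sqrt2)^{0.852s}(2+\sqrt2)^{0.148s}\le2^{-0.395s}.$$

Independently for each $Z$, replace $h(Z)$ by $h(Z)/\nu$ with probability $\nu=2^{-0.393s}$, and by $0$ otherwise. Call the result $h_{\mathbf k}$. The indicator of a single $Z$ has a transform of squared norm $2^{|Z|}$. So this step changes $R$ by at most $2^{-0.002s}$ in expected squared norm. Also $\mathbb E\|h_{\mathbf k}\|_\infty^2\le2^{-0.002s}$.

Set $f=\sum_i\sigma_ih_{\mathbf k_i}$ if all $\mathbf k_i$ are typical, and set $T=0$ otherwise. The bounds on $T$ and $f$ follow. Given a typical head, $f$ is non-zero at any fixed point with probability at most $K2^{-0.392t}$. Take a union bound over the points that the algorithm samples when every answer is zero. ∎

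### A.5 Proof of Theorem 5.3

**(a)** Apply Lemma 3.1 and put $\gamma=1/(nB)$. Accept bin $\mathbf j$ if $|f_{\mathbf j}(\mathbf 1)|$ is within $\gamma$ of $1$. As in SMT, decode an accepted bin by setting $k_i=1$ when $|f_{\mathbf j}(\mathbf 1-\mathbf e_i)|<1/2$.

In the bin of a head index, the tail's contribution to each of these values has second moment at most $n^{-C}B$, by independence. For large $C$, all these contributions are below $\gamma$ in modulus w.h.p.

In any other bin, $f_{\mathbf j}(\mathbf 1)\sim\mathcal N(0,v_{\mathbf j})$, whose density outside $[-\frac12,\frac12]$ is $O(v_{\mathbf j})$. Since $\sum v_{\mathbf j}\le B$, a false acceptance has probability $O(\gamma B)=o(1)$.

**(b) Lower bound.** We use the Coppersmith–Rivlin theorem [10]. It provides absolute constants $a_0,b_0$ such that a polynomial of degree $L\le h$, bounded by $1$ on the integers of $[0,h]$, is bounded by $a_0e^{b_0L^2/h}$ on all of $[0,h]$.

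Let $s$ be a typical degree. Choose $w=\Theta(d+\log n)$ so that $w\ge\ln B$ and $\binom sw\ge Bn^{2d}$ for all such $s$. Put $L=\lfloor c_0\ln B\sqrt{t/w}\rfloor$ for a small constant $c_0$, and let $J=\{w,\dots,\lfloor s/2\rfloor\}$.

Combine [10] with the Chebyshev bound on growth outside an interval. Every polynomial $u$ of degree at most $L$ then satisfies
$$|u(0)|\le a_0e^{O(L^2/t+L\sqrt{w/t})}\max_J|u|\le B^{1/8}\max_J|u|.$$
By duality, there are weights with $\sum_{l\in J}|\gamma_l|\le B^{1/8}$ and $u(0)=\sum_l\gamma_lu(l)$ for all such $u$. Let $\omega$ be the probability vector proportional to $|\gamma_l|$. Then $u(0)^2\le B^{1/4}\sum_l\omega_lu(l)^2$.

Now let $P$ be a polynomial on $\{0,1\}^s$ with at most $2^L$ monomials. Keep a random set of $\lfloor s/2\rfloor$ variables and set the rest to zero. With probability at least $1/2$, no monomial of degree above $L$ survives. In that case the average of the restricted $P$ over weight-$l$ inputs is a polynomial in $l$ of degree at most $L$. Apply the previous inequality, then Jensen's inequality, and average over the restriction:
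$$P(\mathbf 0)^2\le2B^{1/4}\sum_{l\in J}\omega_l\,\mathbb E_{|x|=l}P(x)^2.\tag{3}$$

Draw $M=\lceil B^{1/4}\rceil$ independent uniform centers from $\{|\mathbf k|\le t\}$, and let $\mathbf k_1$ be a uniformly chosen one. Each typical center $\mathbf z$ of degree $s$ adds variance $B\omega_l/(M\binom sl)$ to every subset of $\mathbf z$ of size $s-l$, for $l\in J$. This profile satisfies Assumption 2.3.

The value $\chi_{\mathbf z\setminus x}(\mathbf m)=\prod_{i\in\mathbf z\setminus\mathbf m}x_i$ is a single monomial in $x$. So (3) gives, whenever $|Q|\le2^L$,
$$I_{\chi_{\mathbf z}}(Q)\le2MB^{-3/4}=o(1).$$

Condition on the centers and on $\mathbf k_2,\dots,\mathbf k_K$, which are distinct and typical w.h.p. With the term $\sigma_1\chi_{\mathbf k_1}$ removed, the algorithm's output is independent of which center was chosen. By Lemma 4.1, $2^L$ samples succeed with probability at most $1/M+o(1)=o(1)$.

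**(b) Upper bound.** Put $\Gamma=n(K+B)$, $\varepsilon=\Gamma^{-10}$ and $\rho=d-3$, and take $p$ from Lemma 3.3. Apply Lemma 3.1, and let $f,F$ now refer to one bin. For a prefix $\mathbf a\in\{0,1\}^h$ with $|\mathbf a|\le t$, define
$$S(\mathbf a)=\sum_{\mathbf k}F(\mathbf k)\,p(\mathrm{dist}(\mathbf a,\mathbf k_{1:h})).$$

*Estimation.* Draw the first $h$ entries of $\mathbf m$ i.i.d. $\mathrm{Bern}(z)$, and set the others to $1$. Checking one coordinate at a time gives
$$\mathbb E\Big[f(\mathbf m)\prod_{l\in\mathbf a}\Big(\frac{m_l}z-(1-m_l)\Big)\Big]=\sum_{\mathbf k}F(\mathbf k)z^{\mathrm{dist}(\mathbf a,\mathbf k_{1:h})}.$$
For $z=e^{-i/t}$ the product has modulus at most $e^i$. By Gaussian tail bounds, $\|f\|_\infty\le\Gamma$ in all bins w.h.p. The sampling law depends only on $h$ and $i$. So by Hoeffding's inequality and a union bound, $2^{O(D)}\mathrm{poly}(n)$ non-adaptive samples estimate every $S(\mathbf a)$ to within $\varepsilon$. This is the claimed sample bound.

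*Search.* Extend prefixes one bit at a time, keeping those whose estimate has modulus at least $\Gamma^{-2}$. For a prefix of a head index, $S$ is $\pm1$ plus a centered Gaussian. Whatever its variance, $\Pr(|S|\le2\Gamma^{-2})=O(\Gamma^{-2})$. So all $Kn$ such prefixes survive w.h.p.

Let $v(\mathbf a)$ be the total variance of the indices $\mathbf k$ with $\mathrm{dist}(\mathbf a,\mathbf k_{1:h})\le\rho$. W.h.p. the tail contributes at most $n\sqrt{v(\mathbf a)+\varepsilon^2B}$ in modulus to every $S(\mathbf a)$. A surviving prefix therefore either lies within distance $\rho$ of the head's prefix or has $v(\mathbf a)\ge\Gamma^{-7}$. Since $\sum_{\mathbf a}v(\mathbf a)\le(n+1)^\rho B$ at each length, each list has size $n^{O(d)}$.

*Identification.* At $h=n$ we have $v(\mathbf a)\le(n+1)^{d-3}n^{-2d}\le n^{-6}$. The estimate thus has modulus $1\pm O(n^{-2})$ at the head index, and at most $e^{-1/t}+O(n^{-2})$ elsewhere. Thresholding at $1-1/(4t)$ recovers the head. ∎
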